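# Rigidity of L-Nonlinear Functions with Lipschitz Gradients in Three or More Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function is L-nonlinear at a point if the point is isolated in the intersection of its level set with its tangent space. Zhang introduced this notion to prove convergence of interior-point gradient iterates, and suggested that it covers nearly every function without linear pieces. We show that in $n\ge3$ variables the property is rigid, even when required only almost everywhere. Let $f$ have a locally Lipschitz gradient on an open convex set, and let its stationary points have zero $(n-1)$-dimensional measure. If $f$ is L-nonlinear almost everywhere, then it is quasiconvex or quasiconcave, unless it is constant on a flat piece of dimension $n-2$ that stops only at the boundary or at stationary points.

The proof rests on a structure theorem for functions of two or more variables on an open convex set. If such a function has a locally Lipschitz gradient, is affine on no open set, and has a Hessian that is semidefinite (of either sign) almost everywhere, then it can pass from convex to concave only across complete hyperplane sections of its domain. Both theorems fail for Hölder continuous gradients.

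**Key Words.** L-nonlinear function, quasiconvexity, semidefinite Hessian, Lipschitz gradient, interior-point gradient method.

## 1 Introduction

Convergence theorems for gradient methods usually concern limit points, and convergence of the whole sequence requires some property of the objective. For minimization under simple bounds, Zhang [13] proposed a purely geometric property. Let $T(x)=\{p:\nabla f(x)^Tp=0\}$. The function $f$ is *L-nonlinear at $x$* if $x$ is an isolated point of

$$\{x'\in x+T(x): f(x')=f(x)\}.\tag{1}$$

For an L-nonlinear objective with a locally Lipschitz gradient, he proved that the iterates of his interior-point gradient algorithm, with consistent scalings, converge to a Karush-Kuhn-Tucker (KKT) point whenever they have a limit point. He also suggested that "virtually all" functions without linear pieces are L-nonlinear.

In this paper we ask which functions these are. The suggestion cannot hold literally in three variables: $e^{x_1}-x_2^2+x_3$ is constant on no segment, but its level sets are saddle-shaped, so it is L-nonlinear nowhere. The class might still be large, since the definition lets a level set bend one way at some points and the other way elsewhere. If a null set of exceptional points is allowed, the two kinds of points could conceivably be mixed in a complicated way. We show that, for Lipschitz gradients and away from stationary points, such mixing requires flat pieces.

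The known tests for generalized convexity prescribe the direction of bending; see Crouzeix [2], Diewert, Avriel and Zang [4], and, for Lipschitz gradients, Khanh and Phat [6]. Conditions with no prescribed sign have been studied in geometry. Sacksteder [11] proved that a complete smooth hypersurface with nonnegative, not identically zero, sectional curvature is convex. His argument uses Sard's theorem, and a recent proof [1, Theorem A.1] needs a locally Lipschitz second fundamental form.

For Hessians that are merely bounded, Šverák [12] proved local convexity when the determinant is bounded below by a positive constant and the Hessian is positive definite on a set of positive measure. Guerra and Tione [5] proved constancy of the index under the same determinant bound. An example in [8] shows that without this bound the sign can flip along a segment. We need a result that allows bounded, discontinuous and degenerate Hessians in every dimension, and we prove one in Theorem 2.

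### 1.1 Standard form

Throughout, $n\ge3$, $m=n-1$, $\Omega\subset\Re^n$ is open and convex, $f:\Omega\to\Re$ is continuously differentiable, and $S=\{x\in\Omega:\nabla f(x)=0\}$.

Near a point of $\Omega\setminus S$, choose orthonormal coordinates $x=(z,s)\in\Re^m\times\Re$ with $\partial f/\partial s<0$. The implicit function theorem gives an open ball $\omega$, an open interval $J$ and functions $g_c:\omega\to\Re$ such that

$$f(z,g_c(z))=c,\qquad z\in\omega,\ c\in J.\tag{2}$$

The map $(z,c)\mapsto(z,g_c(z))$ is a $C^1$ diffeomorphism onto a neighborhood of the point. We call this neighborhood a *chart*, and we fix countably many charts covering $\Omega\setminus S$. In a chart, $\{f\le c\}$ coincides with the epigraph of $g_c$. If $\nabla f$ is locally Lipschitz, so is $\nabla g_c$.

### 1.2 Notations

We write $C^{1,1}$ for the functions with locally Lipschitz gradient, whose Hessians exist almost everywhere (a.e.), and $\mathcal H^k$ for $k$-dimensional Hausdorff measure. *Semidefinite* means positive semidefinite or negative semidefinite.

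A function $f$ is *quasiconvex* if its sub-level sets are convex. It is *strictly pseudoconvex* if $x'\ne x$ and $\nabla f(x)^T(x'-x)\ge0$ imply $f(x')>f(x)$. It is quasiconcave, or strictly pseudoconcave, if $-f$ has the corresponding property.

Section 2 relates $f$ to its level sets and treats the elementary case where $f$ is L-nonlinear everywhere. The main theorems are stated in Section 3 and proved in Section 4. Section 5 gives examples concerning the hypotheses, and Section 6 returns to the algorithm and to earlier work.

## 2 Level Sets and Quasiconvexity

A punctured ball of dimension at least two is connected. Hence $f$ is L-nonlinear at $x$ exactly when its restriction to $x+T(x)$ has a strict local extremum at $x$. At a point $(z,g_c(z))$ of a chart, this is equivalent to

$$z'\mapsto g_c(z')-\nabla g_c(z)^Tz'\ \text{ has a strict local extremum at } z.\tag{3}$$

We call $x\notin S$ a *convex point* if $\{f\le f(x)\}$ meets some ball centered at $x$ in a convex set, and a *concave point* if $\{f\ge f(x)\}$ does. In any chart, this says that $g_c$ is convex, respectively concave, near $z$.

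**Proposition 1.** *Let $\mathcal H^{n-1}(S)=0$. Suppose there is a dense set of levels $c$ such that, in every chart with $c\in J$, the function $g_c$ is convex or concave and is affine on no open set. Then $f$ is quasiconvex or quasiconcave, or it is constant on a connected component of $H\cap(\Omega\setminus S)$ for some hyperplane $H$.*

*Proof.* The orthogonal projection of $S$ onto any hyperplane is null in that hyperplane. So every segment in $\Omega$ has arbitrarily small translates that miss $S$. In particular, the open set $\Omega\setminus S$ is connected.

Let $E^+$ and $E^-$ be the closures in $\Omega\setminus S$ of the sets of convex and of concave points on the given levels. They cover $\Omega\setminus S$. In a chart, $E^+$ is a union of whole graphs of convex functions $g_c$, and $E^-$ is a union of whole graphs of concave ones.

Suppose $x\in E^+\cap E^-$, and put $H=x+T(x)$. In each chart, $E^+\cap E^-$ is a union of graphs of affine functions. Therefore the points $x'\in E^+\cap E^-$ with $x'+T(x')=H$ form an open and closed subset of $H\cap(\Omega\setminus S)$, on which $f$ is locally constant. This is the last alternative.

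Otherwise, replacing $f$ by $-f$ if necessary, $E^+=\Omega\setminus S$. Then for each $x\notin S$ we have $f\ge f(x)$ near $x$ in $x+T(x)$. Consider a segment missing $S$. If the maximum of $f$ on it exceeded both end values, this inequality would fail at the first maximizer. So the maximum is attained at an end. By continuity the same holds for every segment, and $f$ is quasiconvex. $\square$

**Proposition 2.** *The function $f$ is L-nonlinear at every point of $\Omega$ if and only if it is strictly pseudoconvex or strictly pseudoconcave.*

*Proof.* Either of the two properties makes the set (1) a singleton.

Conversely, let $f$ be L-nonlinear everywhere. Its stationary points are strict local extrema, so $S$ is countable. Consider $g_c$ on a chord of $\omega$. If its derivative along the chord were not monotone, that derivative would have an interior local extremum at some $z$. The function in (3) would then be monotone along the chord near $z$, contradicting (3).

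So $g_c$ is convex or concave on each chord, and by (3) it is not both. Both conditions are closed in the pair (point, direction), and these pairs form a connected set because $m\ge2$. Hence $g_c$ is convex or concave, and it is affine on no open set.

Proposition 1 applies, and its last alternative contradicts L-nonlinearity. We may therefore assume that $f$ is quasiconvex. Then the strict local extremum on each $x+T(x)$ is a minimum. If $x'\ne x$ and $\nabla f(x)^T(x'-x)\ge0$, it follows that $f>f(x)$ at the points of $(x,x')$ near $x$. Quasiconvexity gives $f(x')>f(x)$. $\square$

This proof uses L-nonlinearity at an inflection point of a chord. Such points may form a null set, so an almost-everywhere hypothesis needs a different argument.

## 3 Main Result

We first state the rigidity theorem, and then the structure theorem on which it depends.

### 3.1 Rigidity

**Theorem 1.** *Let $n\ge3$, let $\Omega\subset\Re^n$ be open and convex, and let $f\in C^{1,1}(\Omega)$ satisfy $\mathcal H^{n-1}(S)=0$. If $f$ is L-nonlinear at almost every point, then at least one of the following holds:*

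**(1)** *$f$ is quasiconvex or quasiconcave;*

**(2)** *$f$ is constant on a nonempty connected component of $A\cap(\Omega\setminus S)$ for some affine subspace $A$ of dimension $n-2$.*

**Corollary 1.** *Let $f\in C^{1,1}(\Omega)$ satisfy $\mathcal H^{n-1}(S)=0$ and be constant on no segment. If $f$ is quasiconvex or quasiconcave, it is L-nonlinear at every point outside $S$. Otherwise it fails to be L-nonlinear on a set of positive measure.*

*Proof.* The second statement follows from Theorem 1, since $n-2\ge1$.

For the first, let $f$ be quasiconvex and $x\notin S$, and suppose the set (1) contains some $x'\ne x$. On $[x,x']$ we have $f\le f(x)$, with strict inequality at some $x''$. Then $f(x''+\epsilon\nabla f(x))<f(x)$ for small $\epsilon>0$. Quasiconvexity gives

$$0\ge\nabla f(x)^T(x''+\epsilon\nabla f(x)-x)=\epsilon\|\nabla f(x)\|^2,$$

a contradiction. $\square$

Theorem 1 is proved in the next section. We first note three of its features.

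- Nothing is assumed about the exceptional null set, which may be dense. No lower bound is assumed on the size of the neighborhoods in the definition of L-nonlinearity.
- The flat piece in case **(2)** stops only at the boundary of $\Omega$ or at stationary points. If $\Omega=\Re^n$ and $S$ is empty, it is a whole affine subspace.
- The proof also gives a second-order test with no prescribed sign. L-nonlinearity may be replaced by two conditions: the restriction of $\nabla^2f(x)$ to $T(x)$ is semidefinite a.e., and no level set contains an open piece of a hyperplane.

### 3.2 Walls

**Definition 1.** *Let $g$ be differentiable on an open convex set $\omega\subset\Re^m$. Its* inflection set *$K$ consists of the points having no neighborhood on which $g$ is convex or concave. A* wall *is a nonempty section $H\cap\omega$, with $H$ a hyperplane, that lies in $K$ and on which $\nabla g$ is constant.*

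The set $K$ is closed in $\omega$.

**Theorem 2.** *Let $m\ge2$, let $\omega\subset\Re^m$ be open and convex, and let $g\in C^{1,1}(\omega)$ be affine on no open set. Suppose that $\nabla^2g$ is semidefinite a.e. Then $K$ is a (possibly empty) union of pairwise disjoint walls. Each component of $\omega\setminus K$ is a convex set on which $g$ is convex or concave.*

## 4 Proof of Rigidity

The proof consists of seven lemmas. Lemmas 1–3 concern plane sections. Lemma 4 shows that an extreme slope of $g$ along a line keeps its value when the line is translated. Lemma 5 shows that the point where this slope is attained moves in a hyperplane, and Lemmas 6 and 7 extend the resulting flat piece to a wall.

We use orthonormal coordinates $z=(t,y)\in\Re\times\Re^{m-1}$, denote partial derivatives by subscripts, and put $u=g_t$. Lines parallel to the $t$-axis, and two-dimensional planes containing such lines, are called *vertical*. A *box* is a set $R=[t_0,t_1]\times Y$, with $Y$ an open ball, whose closure lies in the domain of $g$. Its *sides* are $\{t_0\}\times Y$ and $\{t_1\}\times Y$. We often use the fact that a Lipschitz function has zero gradient a.e. on each of its level sets.

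Except in Lemmas 2 and 3, $g$ satisfies the hypotheses of Theorem 2.

**Lemma 1.** *The restriction of $g$ to any two-dimensional plane has a nonnegative Hessian determinant a.e.*

*Proof.* A semidefinite form has a nonnegative determinant on every two-dimensional subspace. By Fubini's theorem, the claim holds on a sequence of parallel planes tending to the given one. The gradients of these restrictions converge locally uniformly, with locally bounded Lipschitz constants. Under such convergence, Jacobian determinants converge as distributions [3, Chapter 8], so the inequality passes to the limit. $\square$

**Lemma 2.** *Let $g$ be any $C^{1,1}$ function of two variables. Let $\theta$ be Lipschitz on a box, with constant values $\theta_0,\theta_1$ on its sides, and suppose that*

$$\theta_tg_{yy}-\theta_yg_{yt}\ge0\quad\text{a.e.}\tag{4}$$

*Then the function*

$$F_\theta(y)=\theta_1g_y(t_1,y)-\theta_0g_y(t_0,y)-\int_{t_0}^{t_1}\theta u_y\,dt$$

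*has a nonnegative distributional derivative. If also $\theta_0=\theta_1=0$ and $\theta\theta_y=\theta u_y$ a.e., then $y\mapsto\int_{t_0}^{t_1}\theta^2dt$ is concave.*

*Proof.* For smooth $w$ and $\eta\in C_c^\infty(Y)$, integration by parts gives

$$\iint\eta\,(\theta_tw_y-\theta_yw_t)\,dt\,dy=-\int\eta'\Big(\theta_1w(t_1,y)-\theta_0w(t_0,y)-\int_{t_0}^{t_1}\theta w_t\,dt\Big)dy.$$

By mollification and dominated convergence, this holds for Lipschitz $w$. Take $\eta\ge0$ and $w=g_y$, for which $w_t=u_y$ a.e. This proves the first claim. Under the additional assumptions, the derivative of $\int\theta^2dt$ is $-2F_\theta$, which proves the second. $\square$

Condition (4) holds wherever $\nabla\theta=0$. It also holds wherever $\nabla\theta$ is a positive multiple of $\nabla u$ and $\det\nabla^2g\ge0$. We will combine the lemma with the fact that a nonnegative concave function on an open convex set is either positive everywhere or identically zero.

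**Lemma 3.** *Let $g$ be a $C^{1,1}$ function of two variables with $\det\nabla^2g\ge0$ a.e. Let $W$ be a bounded open set, with closure in the domain of $g$, that lies on one side of a line $\Lambda$. If $\nabla g$ equals a constant $p$ on $\partial W\setminus\Lambda$, then $\nabla g=p$ on $W$.*

*Proof.* Subtract a linear function so that $p=0$. Choose coordinates with $\Lambda=\{y=0\}$ and $W\subset(-r,r)\times(0,r)$. Using a cutoff, extend $g$ to the plane without changing it near the closure of $W$.

On $[-r,r]\times(0,2r)$, put $\theta=u$ in $W$ and $\theta=0$ elsewhere. This function is Lipschitz because $u=0$ on $\partial W\setminus\Lambda$. By Lemma 2, $\int\theta^2dt$ is concave on $(0,2r)$. It vanishes for $y>r$, hence everywhere, and so $u=0$ on $W$.

Thus $g$, and with it $g_y$, is locally independent of $t$ in $W$. Every point of $W$ lies on an open vertical interval in $W$ with ends in $\partial W\setminus\Lambda$, where $g_y=0$. Hence $g_y=0$ on $W$. $\square$

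**Lemma 4.** *Suppose that the maximum $a^*$ of $u$ on a segment $[t_0,t_1]\times\{y_0\}\subset\omega$ exceeds both end values. Then*

$$\max_{t_0\le t\le t_1}u(t,y)=a^*\quad\text{for all } y \text{ near } y_0.\tag{5}$$

*The analogous statement holds for minima.*

*Proof.* Choose $a_0<a^*$ and a box, with $Y$ centered at $y_0$, on whose sides $u<a_0$. For $a>a_0$, apply Lemmas 1 and 2 to $\theta=(u-a)_+$ in each vertical plane. They show that $\int_{t_0}^{t_1}(u-a)_+^2dt$ is concave on $Y$.

This integral is positive exactly where the maximum in (5) exceeds $a$. So for every $a>a_0$, the maximum exceeds $a$ either on all of $Y$ or nowhere, and it is therefore constant. For minima, replace $g$ by $-g$. $\square$

**Lemma 5.** *In the situation of Lemma 4, let $\gamma(y)$ be the smallest maximizer in (5). On a ball around $y_0$, the function $\gamma$ is affine, its graph lies in $K$, and $\nabla g$ is constant on its graph.*

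*Proof.* Keep $a_0$ and the box $R$ from the preceding proof. Let $I(y)=[\gamma(y),\beta(y)]$ be the first connected component of the set of maximizers. Partition $R$ into

$$R^-=\{t<\gamma(y)\},\qquad\Gamma=\{t\in I(y)\},\qquad R^+=\{t>\beta(y)\}.$$

*Step 1: $\Gamma$ is closed and $R^\pm$ are open in $R$.* The function $\gamma$ is lower semicontinuous because $\{u=a^*\}$ is closed. Given $y$, there are points $t'>\beta(y)$ arbitrarily close to $\beta(y)$ with $u(t',y)<a^*$. Lemma 4 on $[t_0,t']$ shows that $I(y')\subset[t_0,t')$ for $y'$ near $y$. So $\beta$ is upper semicontinuous, and the claim follows.

In Steps 2 and 3 we restrict everything to an arbitrary vertical plane meeting $R$, so that $y$ is a scalar.

*Step 2: the gradient of the restriction is constant on $\Gamma$.* For $a_0<a<a^*$, let $v=(u-a)_+/(a^*-a)$ and define

$$\theta=\begin{cases}v&\text{on }R^-,\\1&\text{on }\Gamma\cup R^+,\end{cases}\qquad\tilde\theta=\begin{cases}1&\text{on }R^-\cup\Gamma,\\v&\text{on }R^+.\end{cases}$$

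Both functions are Lipschitz, since $v=1$ on $\Gamma$ and a segment in $R$ can leave $R^-$ or $R^+$ only through $\Gamma$. Both satisfy (4). Their side values are $(0,1)$ and $(1,0)$, respectively.

Put $G(y)=g_y(\gamma(y),y)$ and let $a\uparrow a^*$. Then $v\to0$ wherever $u<a^*$, while $u_y=0$ a.e. on $\{u=a^*\}$. Hence, boundedly and for almost every $y$,

$$F_\theta(y)\to g_y(t_1,y)-\int_{\gamma(y)}^{t_1}u_y\,dt=G(y),$$

$$F_{\tilde\theta}(y)\to-g_y(t_0,y)-\int_{t_0}^{\gamma(y)}u_y\,dt=-G(y).$$

By Lemma 2, both $G$ and $-G$ have nonnegative distributional derivatives. So $G$ is constant a.e.

Now fix $y$ and $t\in I(y)$. By (5), the differentiable function

$$y'\mapsto g(t,y')-g(\gamma(y),y')=\int_{\gamma(y)}^tu(\tau,y')\,d\tau$$

is maximal at $y'=y$. Therefore $g_y(t,y)=G(y)$ on all of $I(y)$. Since $\Gamma$ is closed, $G$ is continuous, and hence constant everywhere. As $g_t=a^*$ on $\Gamma$, the step is proved.

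*Step 3: $\Gamma$ is convex.* Take two points of $\Gamma$ over $y'<y''$, and let $t=\lambda(y)$ be the line through them. If the segment between them meets $R^+$, the open set

$$W=\{(t,y):y'<y<y'',\ \beta(y)<t<\lambda(y)\}$$

is nonempty.

Consider a boundary point of $W$ off the line. It is not in $R^-$, which is open and disjoint from $W$. If it were in $R^+$, it would satisfy $\beta(y)<t<\lambda(y)$. This excludes $y=y'$ and $y=y''$ and puts the point in $W$ itself. So the point lies in $\Gamma$.

By Step 2 and Lemma 3, $u=a^*$ on $W$, which contradicts the definition of $\beta$. If the segment meets $R^-$, the same argument applied to $\{y'<y<y'',\ \lambda(y)<t<\gamma(y)\}$ contradicts the definition of $\gamma$.

*Step 4: conclusion.* Any two points of $\Re^m$ lie in a vertical plane. So the full set $\Gamma$ is convex, and $g$ is affine on it by Step 2. By hypothesis, $\Gamma$ then has no interior. Since it projects onto $Y$, it is the graph of an affine function, and $\gamma=\beta$.

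The derivatives of $g$ along this graph are constant, and so is $g_t=a^*$. Hence $\nabla g$ is constant on it. Finally, $u(\cdot,y)$ takes values below $a^*$ arbitrarily close to $\gamma(y)$ on both sides, so the graph lies in $K$. $\square$

The ball in Lemma 5 may shrink with the segment. The next lemma provides a size that does not.

**Lemma 6.** *Let $|u|>\delta>0$ on the sides of a box $R=[t_0,t_1]\times Y$. Let $\sigma\subset R$ be a closed vertical segment on which $|u|<\delta$ and $u$ is not monotone. Then there is an affine function $\ell:Y\to[t_0,t_1]$ whose graph meets $\sigma$ and lies in $K$, and $\nabla g$ is constant on this graph.*

*Proof.* After shortening $\sigma$, and replacing $g$ by $-g$ if necessary, we may assume that the maximum $a^*$ of $u$ on $\sigma$ exceeds both end values.

Call a number a *turning value* if it is the maximum or minimum of $u$ on a closed vertical segment and is not attained at the ends. By Lemma 4 the ends may be taken rational, so there are only countably many turning values. Fix a number $a<a^*$ that exceeds both end values on $\sigma$ and is not a turning value. Then $-\delta<a<a^*<\delta$.

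A *peak over $y$* is a component of $\{t\in[t_0,t_1]:u(t,y)\ge a\}$ on which the maximum of $u$ is $a^*$. Its *top points* are those where $u=a^*$. A peak contains neither $t_0$ nor $t_1$, so $u=a$ at its ends. We need two facts.

(i) *A peak $P$ over $y$ lies in an interval $(t',t'')$ such that, for all $y'$ near $y$, we have $u(\cdot,y')<a$ at $t'$ and $t''$, the maximum on $[t',t'']$ is $a^*$, and all the maximizers belong to one peak.*

Choose $t',t''$ close to the ends of $P$, with $u<a$ at both and $u<a^*$ on $[t',t'']\setminus P$. Since $a$ is not a turning value, $u(\cdot,y)>a$ on a closed interval whose interior contains all the top points of $P$. On the rest of $[t',t'']$, the function $u(\cdot,y)$ is bounded away from $a^*$. These strict inequalities persist for $y'$ near $y$, and Lemma 4 gives the value of the maximum.

(ii) *If $\tau_k$ is a top point of a peak over $y_k$ and $(\tau_k,y_k)\to(\tau,y)\in R$, then $\tau$ is a top point of a peak over $y$.*

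Along a subsequence, the peaks converge to an interval containing $\tau$ on which $a\le u(\cdot,y)\le a^*$, with $u=a$ at its ends and $u(\tau,y)=a^*$. The component of $\{u(\cdot,y)\ge a\}$ containing $\tau$ has no point outside this interval with $u>a$, since otherwise $a$ would be a turning value. So this component is a peak.

The segment $\sigma$ contains a peak. By (i) and Lemma 5, its first top point continues locally as an affine function, which we extend to an affine function $\ell$ on $Y$. Let $Y^*$ be the set of $y\in Y$ such that $\ell(y')$ is the first top point of a peak for all $y'$ near $y$. This set is open and nonempty.

Let $y\in Y$ lie in the closure of $Y^*$. By (ii), $\ell(y)$ is a top point of a peak. Apply (i) to this peak. By Lemma 5, the first maximizer in $[t',t'']$ is an affine function $\tilde\ell$ near $y$. By (i), $\ell=\tilde\ell$ at all points of $Y^*$ close to $y$. These points contain a nonempty open set, so $\ell=\tilde\ell$ and $y\in Y^*$.

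Thus $Y^*=Y$, and near every point $\ell$ is one of the functions given by Lemma 5. The lemma follows. $\square$

By a *disc* we now mean a closed $(m-1)$-dimensional ball contained in $\omega$.

**Lemma 7.** *Two discs that have a common point, and on which $\nabla g$ is constant, lie in one hyperplane.*

*Proof.* Let $z$ be a common point. After subtracting an affine function, $g=0$ and $\nabla g=0$ on both discs. Take $z_1$ in the first and $z_2$ in the second. If $z,z_1,z_2$ are not collinear, apply Lemmas 1 and 3 to their open triangle, with $\Lambda$ the line through $z_1$ and $z_2$. This gives $g=0$ on $[z_1,z_2]$, which is immediate in the collinear case. So $g$ vanishes on the convex hull of the two discs, and this hull has no interior. $\square$

**Proof of Theorem 2.** We first show that each point of $K$ is the center of a disc in $K$ on which $\nabla g$ is constant. Assume that the point is $0$, with $g(0)=0$ and $\nabla g(0)=0$. For each large integer $k$, consider the unit vectors $e$ such that

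(a) $g$ vanishes on $[0,e/k]$ or on $[-e/k,0]$; or

(b) $g$ is convex on all segments of direction $e$ in the ball $\{\|z\|<1/k\}$, or concave on all of them.

The vectors in (a) form a closed set. It has no interior in the sphere, since $g$ vanishes on no open set. The vectors in (b) lie in two proper subspaces. Indeed, $g$ is not convex on the ball, so at some point of it the Hessian is negative semidefinite and nonzero, and every direction of convexity lies in its kernel. The same reasoning applies to concavity. By Baire's theorem, some $e$ satisfies neither (a) nor (b) for any large $k$. Take it as the direction of the $t$-axis.

Since (a) fails, there are $t_0<0<t_1$ with $u(t_0,0)\ne0$ and $u(t_1,0)\ne0$. Fix $\delta>0$ and a box, with $Y$ centered at $0$, on whose sides $|u|>\delta$.

Every neighborhood of $0$ contains a vertical segment on which $u$ is not monotone. Otherwise $u(\cdot,y)$ would be monotone on some $[-\epsilon,\epsilon]$ for all small $y$. Its end values differ at $y=0$, because $u(0)=0$ and (a) fails. So it would be monotone in the same sense for all small $y$, and (b) would hold.

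Apply Lemma 6 to such segments shrinking to $0$. We obtain affine functions $Y\to[t_0,t_1]$, and a subsequence converges to an affine function $\ell$ with $\ell(0)=0$. By continuity, the graph of $\ell$ lies in $K$ and $\nabla g$ is constant on it. This gives the required disc.

Let $H$ be the hyperplane of this disc. Let $U$ be the set of centers of discs in $H\cap K$ on which $\nabla g$ is constant. It is nonempty and open in $H\cap\omega$. If $U\ne H\cap\omega$, there is a disc in $H$ whose relative interior lies in $U$ and which has a boundary point $z\notin U$. The gradient is constant on this disc, and $z\in K$. By Lemma 7, the disc just constructed around $z$ lies in $H$, so $z\in U$, a contradiction.

Hence $H\cap\omega$ is a wall, and $K$ is a union of walls. Distinct walls are disjoint by Lemma 7.

Two points in one component of $\omega\setminus K$ lie on the same side of every wall, so the component is convex. Near each of its points $g$ is convex or concave, but not both. By connectedness, $g$ is convex or concave on the whole component. $\square$

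**Proof of Theorem 1.** By Fubini's theorem, almost every level $c$ has the following property: in each chart with $c\in J$, condition (3) holds for almost every $z$. Call these levels *good*. For a good level, $\nabla^2g_c$ is semidefinite a.e. and $g_c$ is affine on no open set, so Theorem 2 applies.

This is our only use of L-nonlinearity. It also justifies the third remark in Section 3.1, because differentiating (2) twice shows that $\nabla^2g_c$ represents a positive multiple of the restriction of $\nabla^2f$ to the tangent space.

Let $K_c$ be the set of non-stationary points of level $c$ that are neither convex nor concave points. In each chart it is the graph of $g_c$ over the inflection set. Suppose that $K_c$ is empty for every good $c$. Then Theorem 2 shows that Proposition 1 applies. It yields case **(1)**, or else case **(2)** with $A\subset H$.

Suppose instead that $K_c\ne\emptyset$ for a good $c$. In a chart, each $x\in K_c$ lies on the graph of $g_c$ over a wall. This graph is an open piece of an affine subspace $A(x)$ of dimension $n-2$, and the tangent hyperplane of the level set is constant along it. The subspace $A(x)$ does not depend on the chart, as one sees by projecting the pieces obtained from two charts into one of them and applying Lemma 7.

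Fix $x\in K_c$, and put $A=A(x)$ and $V=\{x'\in K_c:A(x')=A\}$. The set $V$ is open in $A$. To see that it is closed in $A\cap(\Omega\setminus S)$, let $x'$ be a limit point there, and take a chart around $x'$. This chart contains a point of $V$, whose wall is the whole intersection of $\omega$ with the projection of $A$. Since $x'\in A$ and $f(x')=c$, the point $x'$ lies over this wall, so $x'\in V$.

Thus $f=c$ on the component of $A\cap(\Omega\setminus S)$ containing $x$, which is case **(2)**. $\square$

## 5 Four Examples

Each function below is L-nonlinear almost everywhere, and is neither quasiconvex nor quasiconcave.

**Case (2) occurs.** The first example adapts one of Sacksteder [11]. Let $g(t,y)=t^3(1+\|y\|^2)$ for $y\in\Re^{n-2}$ with $\|y\|^2<1/2$, and put $f(t,y,s)=g(t,y)-s$. The block $\nabla^2_{yy}g$ equals $2t^3I$, and its Schur complement is $6t(1-2\|y\|^2)$. So $\nabla^2g$ is definite, with the sign of $t$, whenever $t\ne0$. Every level set contains a flat piece of dimension $n-2$, and none of larger dimension.

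**A Hölder gradient is not enough.** Given $0<\alpha<1$, let $C$ be an $\alpha$-Hölder Cantor function with $C(0)=0$ and $C(1)=1$, locally constant outside a closed null set. Put

$$g(z)=\|z\|^2-3\int_0^{z_1}C(\tau)\,d\tau,\qquad f(z,s)=g(z)-s.$$

Then $\nabla^2g=2I$ on an open set of full measure. The function $f$ has no stationary points and is constant on no segment. But $g$ is not convex, since $\partial g/\partial z_1$ equals $0$ at $z_1=0$ and $-1$ at $z_1=1$. It is not concave either, and it has no walls. So both theorems fail for every Hölder exponent below one.

**The stationary set must be small.** The function $(\|x\|^2-1)^2$ is L-nonlinear at every non-stationary point and is constant on no segment. Its stationary set has finite, positive $\mathcal H^{n-1}$ measure.

**Three variables are needed.** The function $x_2-x_1^3$ is L-nonlinear on all of $\Re^2$, has no stationary points, and is constant on no segment. So Proposition 2 and Corollary 1 fail for $n=2$. In fact, an analytic function of two variables that is constant on no segment is L-nonlinear at every non-stationary point, because its restriction to the tangent line is analytic and nonconstant. In this sense the suggestion in [13] is right in the plane.

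## 6 Discussions

The convergence theorem of [13] remains valid, but Proposition 2 describes its scope for $n\ge3$. Suppose that $f$ is L-nonlinear throughout an open convex set containing the feasible box. If $f$ is strictly pseudoconvex, a KKT point is the unique global minimizer. If $f$ is strictly pseudoconcave, a KKT point in the relative interior of a face is the unique maximizer on that face. In both cases there are at most $3^n$ KKT points, so convergence follows from the isolation of limit points and the vanishing of the steps.

The proof in [13] uses L-nonlinearity only at limit points. Corollary 1 shows that, under its hypotheses, this pointwise condition fails on a set of positive measure unless the objective is quasiconvex or quasiconcave.

The works closest to Theorem 2 are those on the sign of a Hessian cited in Section 1. Unlike [5, 12], we impose no lower bound on the determinant, although we consider only semidefinite Hessians. Within that class, and in the absence of open affine pieces, the behavior seen in the example of [8] is the only way for the sign to change. Unlike [1, 11], we need neither continuity of the curvature nor completeness. We have not, however, derived their global theorem for complete hypersurfaces.

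For two variables, degenerate nonnegative curvature has been studied through the degree of the gradient or Gauss map by Pogorelov [10], Kirchheim [7] and Pakzad [9]. The planar case of Theorem 2 may also be accessible by their methods. The divergence structure of the Jacobian used in Lemmas 1 and 2 is classical. Here we apply it to truncations of a single partial derivative, which replaces both degree theory and Sard's theorem and works in every dimension.
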